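# Tensor Clustering over an Uncertain Baseline: A Staircase of Statistical and Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study detection and recovery of a planted cluster in a Gaussian tensor whose background mean is known only up to an entrywise error $\tau$. We determine the statistical and polynomial-time thresholds as functions of $\tau$. The new hardness results assume the partite hypergraphic planted clique conjecture.

The polynomial-time detection threshold is a staircase with infinitely many steps. The three thresholds that Luo and Zhang found for constant and rank-one high-order clustering are three of these steps. The steps accumulate at the point where the detection–recovery gap closes, already for matrices. For order $d\ge3$ there are $d-2$ further rises, and on them we locate the computational threshold with its exact constant. We also find a regime of the original constant clustering model in which the maximum likelihood cluster can be found efficiently but its optimality cannot be certified efficiently.

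## 1 Introduction

In multiway expression or microbiome data, a cluster is a block of entries that stands above a baseline. That baseline comes from a normalization step and is never exact. The theory of planted tensor clustering takes it to be exactly zero.

Luo and Zhang (2022), henceforth LZ, consider
$$Y=X+Z\in(\mathbb R^n)^{\otimes d},$$
where $Z$ has i.i.d. $N(0,1)$ entries and $X$ is supported on a $k\times\dots\times k$ box. Put
$$\rho=k/n,\qquad \omega=k/\sqrt n .$$
For $k\gg\sqrt n$, they find three polynomial-time thresholds for the size of the cluster's entries. In constant high-order clustering (CHC), detection needs $\omega^{-d}$ and recovery needs $\omega^{-(d-1)}$. In rank-one high-order clustering (ROHC), where the entries have signs, both tasks need $\omega^{-d/2}$.

The CHC procedures gain their advantage by summing over entire modes, and such sums accumulate any error in the baseline. We therefore ask: *how accurately must the baseline be known, and what are the thresholds at each accuracy?*

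### 1.1 Problem Formulations

Fix $d\ge2$. Call a box $I=I_1\times\dots\times I_d\subseteq[n]^d$ *admissible* if $k\le|I_l|\le2k$ for all $l$. Define
$$\mathscr X_0=\{X:\ -\tau\le X\le0\text{ entrywise}\},$$
$$\mathscr X_1=\{X:\ \text{for some admissible }I,\ X\ge\lambda\text{ on }I\text{ and }-\tau\le X\le0\text{ off }I\}.$$
After a shift, this covers any baseline confined to a known interval of length $\tau$.

- **Detection:** test $X\in\mathscr X_0$ against $X\in\mathscr X_1$.
- **Recovery:** given $X\in\mathscr X_1$, find $I$ exactly.

The parameters are known. Throughout, we work in the regime
$$k=n^{\alpha+o(1)},\quad\lambda=n^{-\beta+o(1)},\quad\tau=n^{-\gamma+o(1)},\qquad \tfrac12<\alpha<1,\quad\beta,\gamma\in\mathbb R. \tag{A}$$
We write $a\ll b$ if $a\le n^{-\delta}b$ for some fixed $\delta>0$ and all large $n$.

### 1.2 Main Results

Define
$$\lambda_R^s=k^{-(d-1)/2},\qquad \lambda_R^c=\min_{2\le j\le d}\Big\{\omega^{-(d-j/2)}+\tau\big(\rho^{-(d-j)}-1\big)\Big\},$$
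$$\lambda_M=\inf_{t=1,2,\dots}\Big\{\omega^{-(d-1+1/t)}+\tau\rho^{-(d-1+1/t)}\Big\},$$
$$\lambda_D^s=\lambda_R^s\wedge\lambda_M,\qquad \lambda_D^c=\lambda_R^c\wedge\lambda_M .$$

**Theorem 1 (Informal: Phase Transitions in Detection).**

1. If $\lambda\ll\lambda_D^s$, detection is impossible.
2. If $\lambda_D^s\ll\lambda\ll\lambda_D^c$, detection is possible, but not in polynomial time under Conjecture 1.
3. If $\lambda\gg\lambda_D^c$, detection is possible in polynomial time.

**Theorem 2 (Informal: Phase Transitions in Recovery).** The same three statements hold for recovery with $\lambda_R^s$ and $\lambda_R^c$, with one qualification. We prove hardness for $\tau\ge n^{-(d-1)/2}$. For smaller $\tau$ we have $\lambda_R^c\asymp\omega^{-(d-1)}$, and hardness is inherited from Theorem 16 of LZ, under their hypergraphic planted dense subgraph recovery conjecture.

Table 1 lists the plateaus of $\lambda_D^c$. Between consecutive plateaus, $\lambda_D^c$ is proportional to $\tau$.

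| Height $H$ | Range of $\tau$ | Optimal procedure |
|---|---|---|
| $\omega^{-d}$ (CHC detection) | $\tau\le H\rho^d$ | sum test |
| $\omega^{-(d-1+1/t)}$, $t=2,3,\dots$ | $H\rho^{d-1+1/(t-1)}\le\tau\le H\rho^{d-1+1/t}$ | $t$-th moment of slice sums |
| $\omega^{-(d-j/2)}$, $2\le j<d$ (CHC recovery at $j=2$) | $H\rho^{d-j+1}\le\tau\le H\rho^{d-j}$ | Aggregated-SoS, order $j$ |
| $\omega^{-d/2}$ (ROHC) | $\tau\ge H\rho$ | Aggregated-SoS, order $d$ |

*Table 1. Plateaus of the polynomial-time detection threshold.*

### 1.3 Comparison with a Known Baseline and Our Contributions

**(Phase transition diagrams)** The plateaus in the second row accumulate at $\tau=n^{-(d-1)/2}$. Efficient detection needs polynomially less signal than efficient recovery exactly when $\tau\ll n^{-(d-1)/2}$.

For $d\ge3$, further uncertainty raises both computational thresholds to that of ROHC, while the statistical recovery threshold does not move. A baseline error of only $k/n$ times the signal removes the entire advantage of constant clusters over signed ones.

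**(Algorithms)** We replace LZ's Aggregated-SVD by aggregation to order $j$, followed by a sum-of-squares (SoS) relaxation. Each order $2\le j\le d$ is optimal for some range of $\tau$.

**(Hardness conjecture)** Our conjecture concerns only the exponent of the clique size. It nevertheless yields a threshold that is sharp to a factor $1+o(1)$ on the last $d-2$ rises (Theorem 8). It also yields a gap between recovery and certification in LZ's own model (Theorem 9).

**(Proof techniques)** The main difficulty is the lower bound for the infinitely many steps. Matching moments of slice sums does not suffice, because a test can use those sums as weights and contract the tensor again. We build the baseline from weak, dense clusters with Poisson memberships. For these priors, $t$ linear equations make the two hypotheses agree through any bounded number of the adaptive contractions used in our proof. What those contractions leave is indistinguishable from noise.

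### 1.4 Related Literature

For a known baseline, the matrix detection limits are due to Butucea and Ingster (2013) and Ma and Wu (2015), and the tensor limits to LZ. Fu and Sohn (2026) found the sharp low-degree constant for recovery in that setting.

Monotone adversaries (Feige and Kilian, 2001) are the analogue of an unbounded $\tau$; see Elimelech and Huleihel (2025) for recent results on detection. Brennan and Bresler (2020) showed that such an adversary moves the detection threshold for a planted dense subgraph up to the recovery threshold. This is the graph analogue of the last row of Table 1 for $d=2$.

Schramm and Wein (2022, Appendix B) observed that correcting low moments of the null hypothesis does not close the detection–recovery gap. Bresler and Jiang (2023) gave a tight reduction for the mean-corrected null, which is the graph analogue of our plateau $t=2$, $d=2$. Rush et al. (2023) used low-degree polynomials to compare two planted models.

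For hypergraph independent sets, Kothari et al. (2026) gave robust SoS certificates and low-degree evidence that refutation is harder than recovery. We know of no earlier determination of the dependence on $\tau$, for any $d$.

Several of our tools are borrowed:

- Moment matching and Hermite statistics follow Lepski et al. (1999) and Cai and Low (2011).
- Successive Gaussian conditioning follows Bolthausen (2014) and Bayati and Montanari (2011).
- Lemma 1(a) adapts the dense Bernoulli rotations of Brennan and Bresler (2020).
- The odd-order SoS bound follows Hopkins et al. (2015).
- Quiet planting as an obstruction to certification follows Bandeira et al. (2020).

### 1.5 Organization

Section 2 fixes notation. Sections 3 and 4 treat recovery and detection. Section 5 gives the computational lower bounds, and Section 6 lists open questions. The remaining proofs are in the appendices.

## 2 Notation and Definitions

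We use $C$ for a constant and $L$ for a factor of at most $(\log n)^C$. Both may change from line to line. "With high probability" (w.h.p.) means with probability $1-o(1)$. Norms are Euclidean for vectors and tensors, and spectral for matrices and linear maps. For $S\subseteq[d]$, the tensor $v_S\otimes m_{S^c}$ has factor $v_l$ in each mode $l\in S$ and factor $m_l$ in the other modes.

On the scale of a normalized slice sum, the signal and the baseline error are
$$\bar\lambda=\lambda\omega^{d-1},\qquad\bar\tau=\tau n^{(d-1)/2}.$$
In these units,
$$\lambda_M\,\omega^{d-1}=\inf_t\{\omega^{-1/t}+\bar\tau\rho^{-1/t}\}. \tag{1}$$

The risks of a test $\psi$ and an estimator $\hat I$ are
$$\mathcal E_D(\psi)=\sup_{\mathscr X_0}\mathbb P_X(\psi=1)+\sup_{\mathscr X_1}\mathbb P_X(\psi=0),\qquad \mathcal E_R(\hat I)=\sup_{\mathscr X_1}\mathbb P_X(\hat I\ne I).$$

We write $A\simeq B$ if the total variation distance between the two laws tends to zero. We write $A\simeq_cB$ if every randomized polynomial-time test accepts $A$ and $B$ with probabilities that differ by $o(1)$. As in LZ, algorithms may evaluate explicit real expressions and sample Gaussians exactly.

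## 3 Cluster Recovery: Statistical Limits and Polynomial-time Algorithms

### 3.1 Statistical Limits

Define the score of a box by $\operatorname{sc}(J)=\sum_{\mathbf i\in J}(Y_{\mathbf i}-\lambda/2)$.

**Theorem 3 (Statistical Limit of Recovery).** If $\lambda\ll\lambda_R^s$, then $\inf_{\hat I}\mathcal E_R(\hat I)\to1$. If $\lambda\gg\lambda_R^s$, then w.h.p. $I$ is the unique admissible box of largest score, uniformly over $\mathscr X_1$.

### 3.2 Polynomial-time Algorithms

Given sizes $k_1,\dots,k_j$, a *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2j$ in variables $(x_{l,i})_{l\le j,\,i\le n}$. It satisfies $\tilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on multiples of $x_{l,i}^2-x_{l,i}$ and of $\sum_ix_{l,i}-k_l$. Optimizing over such functionals is a semidefinite program of polynomial size.

**Algorithm 1 (Aggregated-SoS).**

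1. For each set of $j\ge2$ modes, sum $Y$ over the other modes and divide by $n^{(d-j)/2}$. Call the result $A$.
2. For each choice of sizes in $[k,2k]$ for these modes, maximize $\tilde{\mathbb E}\langle A,x_1\otimes\dots\otimes x_j\rangle$. Record $\{i:\tilde{\mathbb E}x_{l,i}>1/2\}$ as a candidate set for the corresponding mode.
3. Output the admissible product of candidate sets with the largest score.

**Theorem 4 (Guarantee of Aggregated-SoS).** There is a constant $C_d$ such that Algorithm 1 has $\mathcal E_R\to0$ whenever, for some $2\le j\le d$,
$$\lambda\ge\tau\big(\rho^{-(d-j)}-1\big)+C_d\sqrt{\log n}\;\omega^{-(d-j/2)} .$$

## 4 Cluster Detection: Statistical Limits and Polynomial-time Algorithms

### 4.1 Statistical Limits

**Theorem 5 (Statistical Lower Bound of Detection).** If $\lambda\ll\lambda_D^s$, then $\inf_\psi\mathcal E_D(\psi)\to1$.

The proof, in Section 5.2, uses no conjecture.

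### 4.2 Tests

Let $y_i$ be the sum of the $i$-th mode-1 slice of $Y$, divided by $n^{(d-1)/2}$. Let $\mathrm{He}_t$ be the monic Hermite polynomial for the standard normal law. Define
$$\psi_t=\mathbf 1\Big\{\sum_i\mathrm{He}_t(y_i)\ge\tfrac12k(\bar\lambda/2)^t\Big\}.$$

**Theorem 6 (Guarantees for Detection).**

(a) If $t$ is fixed and $\bar\lambda\gg\omega^{-1/t}+\bar\tau\rho^{-1/t}$, then $\mathcal E_D(\psi_t)\to0$.

(b) Let $\lambda\gg\lambda_R^s$, and let $\hat I$ be any estimator. The test that rejects when $\hat I$ is admissible and $\operatorname{sc}(\hat I)>0$ has risk at most $\mathcal E_R(\hat I)+o(1)$.

By (1) and (A), $\lambda\gg\lambda_M$ implies the condition in (a) for some fixed $t$. Thus Theorems 3, 4 and 6 give all the upper bounds in Theorems 1 and 2.

## 5 Computational Lower Bounds

The hardness statements in this section assume Conjecture 1 below.

**Theorem 7 (Computational Lower Bounds).** If $\lambda\ll\lambda_D^c$, every polynomial-time test has $\liminf\mathcal E_D\ge1$. If $\lambda\ll\lambda_R^c$ and $\tau\ge n^{-(d-1)/2}$, every polynomial-time estimator has $\mathcal E_R\to1$.

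**Theorem 8 (Sharp Constant).** Let $2\le j<d$ and $\lambda^*=\tau(n/k)^{d-j}$. Suppose that
$$\omega^{-(d-j/2)}\ll\lambda^*\ll\omega^{-(d-(j+1)/2)},$$
and fix $\eta\in(0,1)$. At $\lambda=(1+\eta)\lambda^*$, detection and recovery are possible in polynomial time with risk $o(1)$. At $\lambda=(1-\eta)\lambda^*$, every polynomial-time procedure for either task has risk at least $1-o(1)$.

The next result involves no baseline error. A *certifier* receives $Y$ and a $k\times\dots\times k$ box. It never accepts unless that box has the largest sum among all such boxes.

**Theorem 9 (Recovery without Certification).** Let $d\ge3$ and $\omega^{-(d-1)}\ll\lambda\ll\omega^{-d/2}$. Let $Y=\lambda\mathbf 1_I+Z$ for a uniformly random $k\times\dots\times k$ box $I$. Every polynomial-time certifier accepts $(Y,I)$ with probability $o(1)$.

In this regime, $I$ is w.h.p. the maximizer and Aggregated-SVD finds it (LZ, Theorems 4 and 8). Theorem 9 implies that every efficiently computable relaxation of the maximum likelihood problem nevertheless fails to be tight w.h.p. For $\lambda\gg\omega^{-d/2}$, the SoS relaxation is tight by Lemma 2 in Appendix A.

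### 5.1 Partite Hypergraphic Planted Clique

Partition $N$ vertices into $K$ known blocks of equal size. Let $G_0$ be a $d$-uniform hypergraph with independent edges of probability $1/2$. Obtain $G_1$ by planting a clique on one uniformly chosen vertex from each block.

**Conjecture 1 (Brennan and Bresler, 2020, Conjecture 2.3, with polynomial slack).** If $K\le N^{1/2-\delta}$ for a fixed $\delta>0$, then $G_0\simeq_cG_1$.

By random relabelling, this implies the hypergraphic planted clique conjecture of LZ.

### 5.2 Proofs of the Lower Bounds

All our lower bounds use the fact that weak interactions between centered variables look like noise. Put $M=\lceil\log^2n\rceil$.

**Lemma 1 (Centered Interactions).** Let $c$ range over a set of bounded size, with $\rho_c\in[n^{-1/2},2]$ and $\omega_c=\rho_c\sqrt n$. Let $\Omega$ be a random variable that can be sampled in polynomial time.

Given $\Omega$, let the vectors $x_{l,i}=(x^c_{l,i})_c$, for $l\in[d]$ and $i\in[n]$, be independent with entries in $\{0,\dots,M\}$. Suppose that their laws can be computed from $\Omega$ in polynomial time. Suppose also that w.h.p. all conditional means satisfy $m^c_{l,i}\le2\rho_c$. Put $\bar x=x-m$ and, for deterministic coefficients,
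$$R=\sum_c\sum_{|S|\ge2}a_{c,S}\;\bar x^c_S\otimes m^c_{S^c}.$$

(a) If $|a_{c,S}|\,\omega_c^{d-|S|/2}\ll1$ for all $c,S$, then Conjecture 1 implies $(\Omega,R+Z)\simeq_c(\Omega,Z)$.

(b) If $a_{c,S}^2(\rho_cn)^{d-1}\ll1$ for all $c,S$, then $(\Omega,R+Z)\simeq(\Omega,Z)$.

The proof is in Appendix B. We apply the lemma to two pairs of priors. In each pair, $X_0\in\mathscr X_0$ and $X_1\in\mathscr X_1$ w.h.p.

**Proposition 1 (Cancelling Marginals).** Let $1\le r<d$ and fix $\eta>0$. Suppose that $\lambda\le(1-\eta)\tau\rho^{-(d-r)}$ and $\lambda\ll\omega^{-(d-(r+1)/2)}$. Under Conjecture 1, there are priors with $X_0+Z\simeq_cX_1+Z$.

*Proof.* Let $p=(1+1/\log n)\rho$. On $\{0,1\}^d$, expand
$$f(z)=z_1\cdots z_d-p^{d-r}\,\mathbf 1\Big\{\sum_lz_l\ge r\Big\}=\sum_S\hat f_S\prod_{l\in S}(z_l-p).$$
Here $\hat f_S=\mathbb E D_Sf$, where $D_S$ is the iterated difference in the coordinates of $S$ and the other coordinates are i.i.d. $\mathrm{Bern}(p)$.

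The product $z_1\cdots z_d$ contributes $p^{d-|S|}$ to $\hat f_S$. The differences of the indicator are bounded. With probability $1-O(p)$ the coordinates outside $S$ vanish, and then the difference of the indicator is $1$ for $|S|=r$ and $0$ for $|S|<r$. Hence
$$\hat f_S=O(p^{d-r+1})\quad(|S|\le r),\qquad \hat f_S=O(p^{d-|S|})\quad(|S|>r).$$
Let $F$ be the part of the expansion with $|S|>r$. Then $F=f+O(p^{d-r+1})$ uniformly.

Take $x_{l,i}$ i.i.d. $\mathrm{Bern}(p)$ and set
$$R_{\mathbf i}=(1+1/\log n)\,\lambda\,F(x_{1,i_1},\dots,x_{d,i_d}).$$
This has the form in Lemma 1, with $a_S=O(\lambda)$ for $|S|>r$ and $a_S=0$ otherwise. So $R+Z\simeq_cZ$.

The supports of the $x_l$ form an admissible box w.h.p. Let $X_0\equiv-C\lambda p^{d-r+1}$ for a large constant $C$, and let $X_1=X_0+R$. On the box,
$$X_1\ge(1+1/\log n-O(p))\lambda\ge\lambda.$$
Off the box,
$$0\ge X_1\ge-(1+o(1))\lambda\rho^{d-r}\ge-\tau.$$
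Finally, $X_0\ge-\tau$ for large $n$. ∎

**Proposition 2 (Matching Moments).** Let $t\ge0$ be a fixed integer. Suppose that $\omega\bar\lambda^{t+1}\ll1$ and, if $t\ge1$, that $\rho\bar\lambda^t\ll\bar\tau^t$. There are priors for which Conjecture 1 implies $X_0+Z\simeq_cX_1+Z$. If also $\lambda\ll\lambda_R^s$, then $X_0+Z\simeq X_1+Z$ unconditionally.

The proof is in Appendix C.

*Proof of Theorems 5 and 7.* Consider detection first. Both theorems assume $\lambda\ll\lambda_M$.

Suppose that $\bar\lambda\ll1$. This always holds in Theorem 5, because $\lambda_R^s\ll\omega^{-(d-1)}$. Take the least $t\ge0$ with $\omega\bar\lambda^{t+1}\ll1$. If $t\ge1$, then $\bar\lambda\ll\omega^{-1/t}$ fails, so (1) gives $\bar\lambda\ll\bar\tau\rho^{-1/t}$. Proposition 2 applies.

Suppose instead that $\bar\lambda\ll1$ fails. Letting $t\to\infty$ in (1) gives $\bar\lambda\ll1+\bar\tau$. Hence $\bar\lambda\ll\bar\tau$, which means $\lambda\rho^{d-1}\ll\tau$. Take the largest $r<d$ with $\lambda\rho^{d-r}\ll\tau$. The term $j=r+1$ in $\lambda_R^c$ then forces $\lambda\ll\omega^{-(d-(r+1)/2)}$. Proposition 1 applies.

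For recovery, increasing $\lambda$ shrinks $\mathscr X_1$, so we may assume $\lambda_R^s\ll\lambda\ll\lambda_R^c$. Since $\bar\tau\ge1$,
$$\lambda_M\ge\tau\rho^{-(d-1)}\ge\tfrac12\big(\omega^{-(d-1)}+\tau\rho^{-(d-2)}\big)\ge\tfrac12\lambda_R^c .$$
Thus detection is hard, and Theorem 6(b) transfers the hardness to recovery. ∎

*Proof of Theorem 8.* Combine Theorem 4, Proposition 1 with $r=j$, and Theorem 6(b). ∎

*Proof of Theorem 9.* Independently of $I$, take $R$ from the proof of Proposition 1, with $r=d-1$ and with $3\lambda$ in place of $\lambda$. Then $(Y+R,I)\simeq_c(Y,I)$.

With high probability, $3\lambda\le R\le4\lambda$ on an admissible box $J$, we have $|R|=o(\lambda)$ elsewhere, and $|I\cap J|=o(|I|)$. Since $\lambda k^{d/2}\to\infty$, the average of $Y+R$ over $I$ is $(1+o(1))\lambda$. Its average over a fixed $k\times\dots\times k$ sub-box of $J$ is at least $(3-o(1))\lambda$. So the certifier rejects $(Y+R,I)$ w.h.p., and therefore also rejects $(Y,I)$ w.h.p. ∎

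## 6 Discussion and Future Work

One parameter, the accuracy of the baseline, connects the three computational thresholds of tensor clustering and reveals infinitely many others between them.

Three questions remain. On the rises between the moment plateaus, we determine exponents but not constants. Our reductions use one clique vertex per block, and we have not derived the sharp constant from the non-partite conjecture. Finally, the moment tests rely on the baseline being independent of the noise, so a noise-dependent baseline may have a different detection diagram.

## Appendix A: Proofs of Theorems 3, 4 and 6

### A.1 Proof of Theorem 3

The class $\mathscr X_1$ contains the CHC class. For that class, Theorem 3 of LZ gives limiting risk at least $1-2\eta$ whenever $\lambda^2k^{d-1}\le\eta\log(n-k)$ and $0<\eta<1/8$. This proves the lower bound.

For the upper bound, take an admissible $J\ne I$ and let $q=\max_l|I_l\triangle J_l|$. Then $|I\triangle J|\ge qk^{d-1}$. The Gaussian variable $\operatorname{sc}(I)-\operatorname{sc}(J)$ has variance $|I\triangle J|$ and mean at least $\lambda|I\triangle J|/2$. The failure probability is therefore at most
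$$\sum_{q\ge1}(n+1)^{dq}\exp(-\lambda^2qk^{d-1}/8)\to0.\qquad∎$$

### A.2 Proof of Theorem 4

**Lemma 2.** Let $A=B+W$ have order $j\ge2$, where $W$ is standard Gaussian. Suppose that $B\ge g$ on a box $I$ with side lengths $k_l\in[k,2k]$, and $B\le0$ elsewhere. Put
$$\Delta_l=\sum_{i\in I_l}(1-x_{l,i}),\qquad\Delta=\sum_l\tilde{\mathbb E}\Delta_l.$$
If $g\ge C\sqrt{\log n}\,\omega^{-j/2}$, then w.h.p. every pseudo-expectation for these sizes satisfies
$$\big\langle A,\ \mathbf 1_I-\tilde{\mathbb E}\,x_1\otimes\dots\otimes x_j\big\rangle\ge\frac{gk^{j-1}}{2j}\,\Delta .$$

*Proof.* Call $x_{l,i}$ and $1-x_{l,i}$ literals. A product of at most $j$ literals equals its square modulo the constraints, so it has nonnegative pseudo-expectation. Therefore $P=\tilde{\mathbb E}\,x_1\otimes\dots\otimes x_j$ satisfies $0\le P_{\mathbf i}\le\tilde{\mathbb E}x_{l,i_l}\le1$. This gives
$$\langle B,\mathbf 1_I-P\rangle\ge gk^{j-1}\max_l\tilde{\mathbb E}\Delta_l\ge gk^{j-1}\Delta/j .$$

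For the noise, put $u_l=\mathbf 1_{I_l}$ and $\delta_l=x_l-u_l$. Then $P-\mathbf 1_I=\sum_{S\ne\emptyset}\tilde{\mathbb E}\,\delta_S\otimes u_{S^c}$. It suffices to show that, for each nonempty $S$,
$$\big|\tilde{\mathbb E}\langle W,\delta_S\otimes u_{S^c}\rangle\big|\le C\sqrt{\log n}\;n^{j/4}k^{j/2-1}\Delta. \tag{2}$$

Modulo the constraints, $\|\delta_l\|^2=2\Delta_l$. Both $\Delta_l$ and $k_l-\Delta_l$ are sums of literals. So if $v$ is an outer product of $q\le j$ factors from distinct modes, each a $u_l$ or a $\delta_l$ and at least one a $\delta_l$, then
$$\tilde{\mathbb E}\|v\|^2\le Ck^{q-1}\Delta. \tag{3}$$

*Case $|S|=1$.* Contracting $W$ with $j-1$ of the $u_l$ gives a vector whose entries are w.h.p. at most $C\sqrt{k^{j-1}\log n}$ in absolute value. Also $\|\tilde{\mathbb E}\delta_l\|_1\le2\Delta$. This gives (2), since $\sqrt k\le n^{j/4}$.

*Case $|S|\ge2$, $j$ even.* Split the modes into two halves that both meet $S$. The term becomes $\tilde{\mathbb E}\,a^\top W'b$, where the square unfolding $W'$ has norm at most $Cn^{j/4}$ w.h.p. The Cauchy–Schwarz inequality for $\tilde{\mathbb E}$, together with (3), gives (2).

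*Case $|S|\ge2$, $j$ odd.* Choose $l\in S$. Unfold the slices along mode $l$ into square matrices $W_i$ of size $n^{(j-1)/2}$. The term becomes $\tilde{\mathbb E}\sum_i\delta_{l,i}\,a^\top W_ib$. By Cauchy–Schwarz, its square is at most
$$2\Delta\;\tilde{\mathbb E}\sum_i(a^\top W_ib)^2=2\Delta\;\tilde{\mathbb E}\,(a\otimes b)^\top Q\,(a\otimes b),$$
where $Q=\sum_iQ_i$ and $(Q_i)_{(p,q'),(p',q)}=(W_i)_{pq}(W_i)_{p'q'}$.

The $Q_i$ are independent and symmetric, with $\mathbb EQ_i=\mathrm{Id}$. Each is a column permutation of $W_i\otimes W_i^\top$, so $\|Q_i\|=\|W_i\|^2$. Symmetrization and the matrix Khintchine inequality (Tropp, 2015) give
$$\mathbb E\|Q-n\,\mathrm{Id}\|\le C\sqrt{\log n}\,\big(n\,\mathbb E\|W_1\|^4\big)^{1/2}\le C\sqrt{\log n}\;n^{j/2}.$$
Thus $\|Q\|\le n^{j/2}\log n$ w.h.p. Applying (3) to $a\otimes b$ gives (2). ∎

To prove the theorem, aggregate to any $j$ modes. The resulting mean is nonpositive outside the projected box. Inside that box it is at least
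$$g=\frac{\lambda k^{d-j}-\tau(n^{d-j}-k^{d-j})}{n^{(d-j)/2}}\ge C_d\sqrt{\log n}\;\omega^{-j/2}.$$
For the correct sizes, Lemma 2 shows that any solution within $gk^{j-1}/(5j)$ of the optimum has $\Delta<1/2$. Such a solution rounds to the true supports. Hence $I$ is among the candidates, and by Theorem 3 it is selected. ∎

### A.3 Proof of Theorem 6

(a) The $y_i$ are independent $N(\mu_i,1)$ variables. We have $\mathbb E\,\mathrm{He}_t(y_i)=\mu_i^t$ and $\operatorname{Var}\mathrm{He}_t(y_i)\le C(1+\mu_i^{2t-2})$. The assumption gives
$$A_0:=k(\bar\lambda/2)^t\gg\sqrt n+n\bar\tau^t.$$
Slices that miss the cluster have $|\mu_i|\le\bar\tau$. Their total contribution has mean $o(A_0)$ and variance $o(A_0^2)$. This controls the type I error.

Slices that meet the cluster have $\mu_i\ge\bar\lambda-\bar\tau\ge\bar\lambda/2$. Their contribution has mean $A=\sum_{i\in I_1}\mu_i^t\ge A_0$ and variance at most $C(n+A^{2-2/t})=o(A^2)$. Chebyshev's inequality controls the type II error.

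(b) Under $\mathscr X_0$, some admissible box has positive score with probability at most $(n+1)^{2dk}e^{-\lambda^2k^d/8}\to0$. Under $\mathscr X_1$, we have $\operatorname{sc}(I)>0$ w.h.p. ∎

## Appendix B: Proof of Lemma 1

We may condition on a value of $\Omega$ for which the bounds on the means hold.

**Part (a).** Let $\kappa=\lfloor n^{1/2-\delta}\rfloor$ and $b=\lceil n/\kappa\rceil$, for a small $\delta>0$. Take an instance of Conjecture 1 with $d\kappa$ blocks of size $b$. Assign $\kappa$ blocks to each mode, and keep the edges that have one vertex in each mode.

The Gaussian rejection kernel (Brennan et al., 2018; LZ, Lemma 15) runs in polynomial time. It maps $\mathrm{Bern}(1)$ to $N(\xi,1)$ and $\mathrm{Bern}(1/2)$ to $N(0,1)$, where $\xi\asymp(\log n)^{-1/2}$, with total variation error $O(n^{-d-1})$. Applied entrywise, it produces, up to error $o(1)$,
$$G=Z'\qquad\text{or}\qquad G=\xi\,u_1\otimes\dots\otimes u_d+Z'.$$
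Here $Z'$ is standard Gaussian and $u_l$ indicates one vertex in each block of mode $l$.

In each mode, assign the indices $i\in[n]$ to blocks, at most $b$ to a block. For every vertex $v$ in the block of $i$, draw an independent copy $x_{l,i}(v)$ of $x_{l,i}$. Define two $n\times\kappa b$ matrices:

- $P_l^c$ has $(i,v)$ entry $x^c_{l,i}(v)-m^c_{l,i}$ when $v$ is in the block of $i$, and zero otherwise.
- $N_l^c=m_l^c\mathbf 1^\top/\kappa$.

The copies indexed by the clique vertices have the prescribed joint law. For these copies, $P^c_lu_l=\bar x^c_l$ and $N^c_lu_l=m^c_l$. So the linear map
$$\mathcal T=\sum_{c,S}a_{c,S}\,P^c_S\otimes N^c_{S^c}$$
sends $u_1\otimes\dots\otimes u_d$ to $R$.

Directly, $\|N_l^c\|\le2\rho_cb$. The entries of $P_l^c$ are independent and centered, are bounded by $M$, and have variance at most $2M\rho_c$. Each row and column has at most $b$ nonzero entries. Since $\rho_cb\ge1$, the matrix Bernstein inequality (Tropp, 2015) gives $\|P_l^c\|\le L\sqrt{\rho_cb}$ w.h.p. As $\rho_cb\le C\omega_cn^\delta$, for small enough $\delta$ we obtain
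$$\|\mathcal T\|\le L\max_{c,S}|a_{c,S}|\,(\omega_cn^\delta)^{d-|S|/2}\le\xi .$$

On this event, draw a fresh standard Gaussian $Z''$ and output
$$\xi^{-1}\mathcal TG+(\mathrm{Id}-\xi^{-2}\mathcal T\mathcal T^\top)^{1/2}Z''.$$
In the two cases the output is distributed as $Z$ and as $R+Z$, up to error $o(1)$. The reduction samples $\Omega$ itself, so the claim follows.

**Part (b).** Let $R_{c,S}$ be the $q$ summands of $R$. Then $R+Z$ can be formed from the observations $\sqrt qR_{c,S}+Z_{c,S}$, which have independent noise. It suffices to compare this tuple with pure noise.

Put $K_c=\rho_cn$, so that $\|m_l^c\|^2\le CK_c$. By Markov's inequality, the event $E=\{\|\bar x_l^c\|^2\le LK_c\text{ for all }l,c\}$ holds w.h.p. Condition the prior on $E$, and let primes denote an independent copy. The $\chi^2$ divergence from pure noise satisfies
$$1+\chi^2=\mathbb P(E)^{-2}\;\mathbb E\,\mathbf 1_E\mathbf 1_{E'}\exp\Big(q\sum_{c,S}\langle R_{c,S},R'_{c,S}\rangle\Big).$$

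Each inner product has $d$ factors, at least two of which have the form $\langle\bar x_l^c,\bar x_l'^c\rangle$. Bound the other $d-2$ factors by $LK_c$. For some $\delta>0$, the exponent is then at most
$$n^{-\delta}\sum_{l,c}\langle\bar x^c_l,\bar x_l'^c\rangle^2/K_c .$$
Now drop $\mathbf 1_E$ and condition on $x'$ satisfying $E'$. By Hoeffding's lemma, $\langle\bar x^c_l,\bar x_l'^c\rangle$ is sub-Gaussian with variance proxy $LK_c$. Hölder's inequality bounds the expectation by $(1-Ln^{-\delta})^{-1/2}\to1$. Hence $\chi^2\to0$. ∎

## Appendix C: Proof of Proposition 2

The assumptions imply $\bar\lambda\ll1$ and
$$\zeta:=\max(\rho\bar\lambda^{t+1},1/n)\ll n^{-1/2}.$$

**Step 1: The priors.** A *component* with parameters $(\rho_c,\theta_c)$ is the tensor
$$a_c\,x_1^c\otimes\dots\otimes x_d^c,\qquad a_c=\theta_c\,\omega_c^{-(d-1)},\qquad\omega_c=\rho_c\sqrt n.$$
The $x^c_{l,i}$ are independent $\mathrm{Poisson}(\rho_c)$ variables, conditioned to be at most $M$. Each prior is a sum of independent components.

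Component $0$ is the cluster, and it is present only in $X_1$. It has $\rho_0=3\rho/2$ and $a_0=2\lambda$, so $\theta_0\asymp\bar\lambda$. Its support is admissible w.h.p.

Components $c=1,\dots,t$ form the baseline; there are none if $t=0$. They have $\theta_c=-c\sigma$, where $\sigma=\theta_0\rho_0^{1/t}\log n$. Set $\rho_c=1$ in $X_0$ and $\rho_c=1+v_c$ in $X_1$, where
$$\sum_{c=1}^tv_c(-c)^q=-\rho_0^{1-q/t}(\log n)^{-q},\qquad q=1,\dots,t.$$
This is a fixed invertible Vandermonde system with right side $o(1)$, so $v_c=o(1)$.

The baseline is nonpositive, and its magnitude is at most $L\lambda\rho^{d-1+1/t}\le\min(\tau,\lambda)$. Thus $X_0\in\mathscr X_0$, and $X_1\in\mathscr X_1$ w.h.p.

For hypothesis $h\in\{0,1\}$, let $\nu_h=\sum_c\rho_c\delta_{\theta_c}$, summing over the components present. By construction, $|\theta_c|\le C\bar\lambda$ and
$$\int\theta^q\,d(\nu_1-\nu_0)=0\quad(1\le q\le t),\qquad\int|\theta|^{t+1}\,d|\nu_1-\nu_0|\le C\zeta. \tag{4}$$

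**Step 2: Adaptive contractions.** Fix $T$ with $\bar\lambda^T\ll n^{-1/2}$. We define a transcript of $T$ rounds. Round $s$ consists of one vector $y^s_{l,i}$ for each mode $l$ and index $i$. The following objects are functions of the transcript, and these functions are the same under both hypotheses.

Start with $V_l^0=\{0\}$, $W_l^0=\{0\}$ and $\phi_l^0(\theta)=\mathbf 1\in\mathbb R^n$. For $s\ge1$, set
$$V_l^s=V_l^{s-1}+\operatorname{span}\{\phi_l^{s-1}(\theta_c):0\le c\le t\},\qquad W_l^s=\bigotimes_{l'\ne l}V_{l'}^s .$$
These spaces have bounded dimension. Let $\Pi_l^s$ be the projection onto $W_l^s\ominus W_l^{s-1}$. The vector $y^s_{l,i}$ will lie in its range. For $\theta\in\mathbb C$, put
$$w_l^s(\theta)=\theta\,n^{-(d-1)/2}\,\Pi_l^s\bigotimes_{l'\ne l}\phi_{l'}^{s-1}(\theta).$$

A superscript $\le s$ denotes a sum over rounds $1,\dots,s$. Inner products are extended bilinearly to complex vectors. With $w$ held fixed, define
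$$\Lambda^s_{h,l}(y)=\mathbb E\exp\big(\langle y,\mu\rangle-\tfrac12\|\mu\|^2\big),\qquad\mu=\sum_cx^c\,w_l^{\le s}(\theta_c), \tag{5}$$
where the scalars $x^c$ follow prior $h$. Finally, with $y=y^{\le s}_{l,i}$ and $w=w_l^{\le s}(\theta)$, set
$$\phi^s_{l,i}(\theta)=\exp\big(\langle y,w\rangle-\tfrac12\langle w,w\rangle\big)\,\frac{\Lambda_{0,l}^s(y-w)}{\Lambda_{0,l}^s(y)}. \tag{6}$$
The functions $w^s_l$ and $\phi^s_l$ are entire in $\theta$. The objects $V^s$, $w^s$ and $\Lambda^s$ depend only on the rounds before $s$.

We use two channels to generate the transcript. Let $X_{l,i}$ be the $i$-th mode-$l$ slice of $X=X_h$, and let $z^s_{l,i}$ be fresh standard Gaussian noise.

- **True channel:** $y^s_{l,i}=\Pi_l^s(X_{l,i}+z^s_{l,i})$.
- **Ideal channel:** $y^s_{l,i}=\sum_cx^c_{l,i}\,w_l^s(\theta_c)+\Pi_l^sz^s_{l,i}$.

Under the ideal channel, the likelihood of $x$ factors over $(l,i)$. So the vectors $x_{l,i}$ remain independent given the first $s$ rounds. Denote their conditional means by $m^{c,s}_{l,i}$. The density of these rounds, relative to the channel with no signal, is
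$$\prod_{l,i}\Lambda^s_{h,l}(y_{l,i}^{\le s}). \tag{7}$$
The expectation in (5) is a sum of at most $(M+1)^{t+1}$ terms. Hence the ideal transcript can be sampled, and the conditional laws computed, in polynomial time.

**Step 3: Estimates for the ideal channel.** Let $E_s$ be the event that $\|y_{l,i}^{\le s}\|\le\log n$ for all $l,i$. These events decrease in $s$, and $E_0$ always holds. Let $\mathbb D=\{\theta\in\mathbb C:|\theta|\le\log^{-2}n\}$.

**Lemma 3.** Under either hypothesis, for large $n$:

(a) On $E_{s-1}$, we have $\|w_l^{\le s}(\theta)\|\le C|\theta|$ on $\mathbb D$. On $E_s$, we have $|\phi_{l,i}^s(\theta)|\le2$ on $\mathbb D$.

(b) On $E_{s-1}$, we have $|\Lambda^s_{1,l}(y)-\Lambda^s_{0,l}(y)|\le L\zeta$ for all real $y$ with $\|y\|\le3\log n$.

(c) On $E_s$, the conditional law of $x_{l,i}$ has density $1+o(1)$ relative to its prior, and $\|m_l^{c,s}-\rho_c\phi_l^s(\theta_c)\|\le\rho_c$.

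(d) On $E_T$, we have $\operatorname{dist}(m_l^{c,T},V_l^T)\le2\rho_c$.

*Proof.* (a) We use induction on $s$. The bound on $\phi^{s-1}$ gives $\|w^s_l(\theta)\|\le2^{d-1}|\theta|$. Hence $\|\mu\|\le L\bar\lambda$ in (5), and
$$\exp\big(\langle y,\mu\rangle-\tfrac12\|\mu\|^2\big)=1+O(L\bar\lambda)\quad\text{for complex }y\text{ with }\|y\|\le3\log n. \tag{8}$$
On $E_s$, every factor in (6) is therefore $1+o(1)$, uniformly on $\mathbb D$.

(b) The integrand in (5) is at most $\exp(\sum_cx^c)$. So removing the truncation at $M$ changes (5) by $O(n^{-3})$. The same holds if the integrand is multiplied by $x^c$.

Let $g$ be standard Gaussian in $W_l^s$. Use $e^{-\|\mu\|^2/2}=\mathbb E_ge^{\mathrm i\langle g,\mu\rangle}$ and the Poisson generating function to obtain
$$\Lambda^s_{h,l}(y)=\mathbb E_g\exp\Big(\int f_g\,d\nu_h\Big)+O(n^{-3}),\qquad f_g(\theta)=e^{\langle y+\mathrm ig,\,w_l^{\le s}(\theta)\rangle}-1 .$$
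The integrals are bounded uniformly in $g$, because the $w_l^{\le s}(\theta_c)$ are real.

The function $f_g$ is entire and vanishes at $0$. By (a), it is at most $Ce^{\|g\|}$ in absolute value on $\mathbb D$. By Cauchy's estimates, its Taylor remainder after degree $t$ at $\theta_c$ is at most $Le^{\|g\|}|\theta_c|^{t+1}$. Now (4) gives
$$\Big|\int f_g\,d(\nu_1-\nu_0)\Big|\le Le^{\|g\|}\zeta.$$
Since $g$ has bounded dimension, taking its expectation proves (b).

(c) The first claim is (8). For the second, apply the Poisson identity $\mathbb E[xF(x)]=\rho_c\mathbb EF(x+1)$ to the conditional mean. It shows that, up to $O(n^{-3})$, $m^{c,s}_{l,i}$ is $\rho_c$ times the expression (6) at $\theta_c$, with $\Lambda_h$ in place of $\Lambda_0$. By (b), each coordinate of the difference in (c) is at most $L\zeta\rho_c$. The claim follows because $L\zeta\sqrt n\le1$.

(d) Let $\varepsilon_s=\max_{l,c}\|w_l^s(\theta_c)\|$, so that $\varepsilon_1\le C\bar\lambda$. View (6) at $\theta_c$ as a function of the vectors $w_l^{\le s}(\theta_{c'})$, $0\le c'\le t$. By (5) and (8), it is $L$-Lipschitz on the region where these vectors have norm at most $C\bar\lambda$.

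Replacing these vectors by $w_l^{\le s-1}(\theta_{c'})$ yields $\phi^{s-1}_{l,i}(\theta_c)$, because $y^s_{l,i}\perp W_l^{s-1}$. Hence
$$\|\phi_l^s(\theta_c)-\phi_l^{s-1}(\theta_c)\|\le L\sqrt n\,\varepsilon_s .$$
The projection $\Pi_l^{s+1}$ annihilates $\bigotimes_{l'\ne l}\phi_{l'}^{s-1}(\theta_c)$. Subtracting this tensor in the definition of $w_l^{s+1}$ gives $\varepsilon_{s+1}\le L\bar\lambda\varepsilon_s$. Therefore
$$\operatorname{dist}(\phi_l^T(\theta_c),V_l^T)\le L\sqrt n\,\bar\lambda^T\le1.$$
Combining this with (c) proves (d). ∎

With high probability, all projected noise vectors have norm at most $(\log n)/(2T)$. By (a) and induction, $E_T$ then holds under the ideal channel.

**Step 4: The ideal transcripts under the two hypotheses are close.** Fix a past in $E_{s-1}$. By (7), the $dn$ observations of round $s$ are independent under either hypothesis, with densities $\Lambda_{h,l}^s/\Lambda_{h,l}^{s-1}$ relative to Gaussian measure.

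By (8) and Lemma 3(b), the ratio of the two densities is $1+O(L\zeta)$ when $\|y^s_{l,i}\|\le\log n$. The complementary event has probability $O(n^{-3})$ under both hypotheses. The squared Hellinger distance for the whole round is thus at most
$$dn\big(L\zeta^2+O(n^{-3})\big)=o(1).$$
Coupling the rounds one at a time shows that the two ideal transcripts are within $o(1)$ in total variation.

**Step 5: The true and ideal channels are close.** Fix $h$. Given $x$ and the past, the two channels in round $s$ are Gaussian with the same covariance. For mode $l$, the difference of their means, stacked over $i$, is
$$\sum_ca_c\,x_l^c\otimes\Pi_l^s\Big(\bigotimes_{l'\ne l}P_{l'}x_{l'}^c-\bigotimes_{l'\ne l}\rho_c\phi_{l'}^{s-1}(\theta_c)\Big), \tag{9}$$
where $P_{l'}$ is the projection onto $V_{l'}^s$.

Work under the ideal channel, and condition on a past in $E_{s-1}$. Then $P_l$ is fixed and has bounded rank. The coordinates of $x_l^c$ are independent, with second moments at most $C\rho_c$. Markov's inequality and Lemma 3(c) give, w.h.p.,
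$$\|P_lx_l^c-\rho_c\phi_l^{s-1}(\theta_c)\|\le L\sqrt{\rho_c},\qquad\|x_l^c\|\le L\sqrt{\rho_cn}.$$
Also $\|\rho_c\phi_l^{s-1}(\theta_c)\|\le2\omega_c$. The norm of (9) is therefore at most
$$L\sum_c|a_c|\sqrt{\rho_cn}\,\sqrt{\rho_c}\;\omega_c^{d-2}=L\sum_c|\theta_c|=o(1).$$
The distance between the two joint laws of $x$ and the transcript is at most the sum over rounds of the expected conditional distances, with expectations taken under the ideal channel. This sum is $o(1)$.

**Step 6: Reassembling the tensor.** The stacked observation $y_l^s$ lies in the space $U_l^s$ that has factor $\mathbb R^n$ in mode $l$ and factor $W_l^s\ominus W_l^{s-1}$ in the other modes.

The nested spaces $V_l^1\subseteq\dots\subseteq V_l^T\subseteq\mathbb R^n$ split each mode into orthogonal layers. Every $U_l^s$ is a sum of products of layers, so the projections onto these spaces commute.

Order the pairs $(s,l)$ lexicographically. Let $\tilde U_l^s$ be the part of $U_l^s$ orthogonal to all earlier spaces; it is determined before round $s$. Put
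$$U=\sum_{s,l}U_l^s=\bigoplus_{s,l}\tilde U_l^s,\qquad\Psi=\sum_{s,l}P_{\tilde U_l^s}\,y_l^s .$$

Under the true channel, given $x$, the tensor $\Psi+P_{U^\perp}(X+Z)$ has law $N(X,\mathrm{Id})$. Indeed, it is $X$ plus a sum of projections of fresh standard Gaussians. The target subspaces are mutually orthogonal and span the whole space, and each is chosen before its Gaussian is drawn. By Step 5, under the ideal channel we have
$$X_h+Z\simeq\Psi+P_{U^\perp}(X_h+Z).$$

Expand each component of $X_h$ around the final conditional means $m_l^{c,T}$. Write $X_h=R+R'$, where $R$ collects the terms with at least two centered factors.

Each term of $R'$ has at least $d-1$ factors of the form $m_l^{c,T}$. Replacing $d-1$ such factors by their projections onto $V_l^T$ puts the term in $U$. So Lemma 3(d) gives, w.h.p.,
$$\|P_{U^\perp}R'\|\le L\sum_c|a_c|\sqrt{\rho_cn}\;\rho_c\,\omega_c^{d-2}\le L\bar\lambda=o(1).$$

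Apply Lemma 1(a) to $R$, with $\Omega$ the ideal transcript. Its hypothesis holds because, for $|S|\ge2$,
$$|a_c|\,\omega_c^{d-|S|/2}\le|\theta_c|\ll1.$$
We conclude that
$$X_h+Z\ \simeq\ \Psi+P_{U^\perp}(R+Z)\ \simeq_c\ \Psi+P_{U^\perp}Z. \tag{10}$$
The last tensor is the same function of the transcript and independent noise for $h=0$ and $h=1$. By Step 4, its two laws are within $o(1)$ of each other. Hence $X_0+Z\simeq_cX_1+Z$.

Finally, suppose that $\lambda\ll\lambda_R^s$. Then $a_0^2(\rho_0n)^{d-1}\asymp\lambda^2k^{d-1}\ll1$. For $c\ge1$, we have $a_c^2(\rho_cn)^{d-1}\asymp\theta_c^2\ll1$. Lemma 1(b) therefore replaces $\simeq_c$ in (10) by $\simeq$, with no conjecture needed. ∎
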